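# How Much Must Sparse Attention Keep When Past and Future Share Little Information?

Claude

*Autonomous unpublished manuscript*

## Abstract

A masking audit can find the best $b$ of $m$ blocks by trying about $m^b$ masks. We ask what a much cheaper audit can guarantee. We assume that past and future share at most $w$ nats at every cut of the text, and that a predictor of masked text is accurate on every mask. We do not assume independence, mixing, or submodularity. An audit with $\widetilde O(m^2b^2/\varepsilon^2)$ predictor calls then returns one mask whose risk exceeds that of the best fixed $b$-block mask by at most $\varepsilon$, for all bounded losses at once. Its size is $(bw/\varepsilon)^{O(\log b/\log\log b)}$, independent of the document length. This exponent is optimal up to a constant factor among polynomial-cost black-box audits, including audits that edit text and generate completions. More generally, for large $b$, $w\ge2$, $\varepsilon\le1/8$, and $1\le s\le b^{1/10}$, the least size achievable at cost $(mb/\varepsilon)^{4s}$ is $(bw/\varepsilon)^{\Theta(\log b/\log(s\log b))}$. The guarantee extends to worst-source risk and, when the assumptions hold conditionally, to routers that select from block summaries. Routers that choose blocks sequentially are not covered.

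## 1 Introduction

A long contract sets a base price in its first section, repeats that price in three schedules, and grants a discount in an appendix. A question asks for the amount due. Two blocks are enough, yet both obvious searches miss them. Testing one block at a time fails because neither number gives the answer alone. Deleting one block at a time fails because no copy of the price is indispensable. Trying all pairs works, but an answer that combines $b$ facts would need about $m^b$ trials.

Anonymous (2027) asks whether accurate prediction can tell sparse attention what to keep, and proposes masking as one source of the missing information. The resulting audits pay for every candidate selector, so over fixed masks they amount to exhaustive search. The standard guarantees for faster selection require diminishing returns, independent inputs, or a directly observed Markov chain. Text that repeats and combines facts can violate all three.

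We show that one information-theoretic quantity permits fast selection. The *width* of a source is the largest mutual information between a prefix and the remaining suffix. Small width allows distant repetitions, hidden state, and answers that are arbitrary functions of the document. We then determine, up to a constant factor in the exponent, how many blocks an audit must keep at a given cost. There are three results.

1. **Accurate masked prediction gives a mask of length-independent size (Section 3).** Under bounded width, a polynomial-time audit returns a mask that can approximately simulate every fixed $b$-block mask.
2. **The tradeoff between cost and size is sharp (Section 4).** A matching lower bound holds for black-box audits, already at a width of two nats. If width may grow as any fixed power of $m$, polynomial-cost audits can be forced to keep $m^{0.99}$ blocks when a constant number would suffice.
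3. **The guarantee covers several sources and content-dependent routing (Section 5).** The audit competes in worst-source risk with one shared predictor. Given the same assumptions conditionally on a query and block summaries, it competes with every router that uses them.

Table 1 shows the tradeoff. The constants are large, so the results describe what is possible in the worst case and do not provide a practical pruning method.

Table 1: Blocks kept to compete with $b$ blocks, for fixed $w\ge2$ and $\varepsilon\le1/8$ and large $b$.

| Audit cost | Mask size | Result |
|---|---|---|
| $(mb/\varepsilon)^{4s}$, fixed $s$ | $\exp\Theta(\log^2b/\log\log b)$ | Theorem 7 |
| $(mb/\varepsilon)^{4s}$, $s=b^c$, fixed $0<c\le 1/10$ | $b^{\Theta(1/c)}$ | Theorem 7 |
| $\widetilde O(m^b)$ | $O(b)$ | Lemma 5 |

## 2 Problem Setup

A document has blocks $X_1,\dots,X_m$ and is followed by an answer $Y$, which may be one token or a whole continuation. All alphabets are finite, and blocks are treated as atomic symbols. Write $Z=(X_1,\dots,X_m,Y)$, and let $p(z_A)=\Pr(Z_A=z_A)$ for $A\subseteq[m+1]$. The query is held fixed until Section 5.

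A *mask* is a set $S\subseteq[m]$. For a loss with values in $[0,1]$, the risk $R(S)$ is the least expected loss of any predictor that sees $X_S$.

**Definition 1 (Width).** The width of the law of $Z$ is
$$\max_{1\le j\le m} I(Z_{\le j};Z_{>j}).$$

Information is measured in nats. Suppose the blocks come from a hidden Markov chain with $N$ states and the answer takes $N'$ values. The width is then at most $\ln(NN')$, however the answer depends on the document.

**Definition 2 (Accurate masked predictor).** A masked predictor assigns a number $\widehat p(z_A)\ge0$ to every partial string. It is $\eta$-accurate if
$$\sum_{z_A}|\widehat p(z_A)-p(z_A)|\le\eta\qquad\text{for every }A\subseteq[m+1].$$

A causal language model supplies such numbers by multiplying its next-block probabilities with attention restricted to $A$. By Pinsker's inequality, excess log loss at most $\eta^2/2$ on each whole masked sequence is sufficient. Predictions under different masks need not be consistent with each other.

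An *audit* is a randomized adaptive procedure with three operations.

- A *document* is an independent sample of $Z$.
- A *view* is the value $\widehat p(z_A)$ at any chosen partial string.
- A *completion* is a sample of $Z$ conditioned on $Z_A=z_A$, or a report that this event is impossible.

The *cost* is the total number of operations. Our algorithm needs only documents and masked views of those documents. Our lower bound allows all three operations.

The benchmark budget is $b$, the tolerance is $\varepsilon$, and an integer $s$ controls the cost. Throughout,
$$\Gamma=\frac{bw}{\varepsilon},\qquad D=\frac{\ln b}{\ln(s\ln b)},\qquad \eta_0=\frac{\varepsilon}{240\,b\ln b}.$$

## 3 How Masked Prediction Finds What to Keep

**Theorem 3 (Length-independent selection).** *Let $b\ge16$ and $1\le s\le b$ be integers, let $w\ge1$, and let $0<\varepsilon,\beta<1$. Suppose the law has width at most $w$ and the masked predictor is $\eta_0$-accurate. There is an audit of cost*
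$$O\!\left(m^{s+1}\,\frac{b^2\ln^4b}{\varepsilon^2}\,\ln\frac{m^{s+1}b}{\beta}\right)$$
*that, with probability at least $1-\beta$, returns a mask $S$ with*
$$|S|\le\Gamma^{208D}\qquad\text{and}\qquad R(S)\le\min_{|T|\le b}R(T)+\varepsilon$$
*simultaneously for all losses in $[0,1]$. The audit does not need to know $w$ or the loss. Its running time is its cost times a polynomial in $m$.*

No refitting is needed afterward. The decision rule that is optimal under $\widehat p$ on $S\cup\{m+1\}$ has risk at most $R(S)+2\eta_0$.

### 3.1 One mask can replace another

The discount in the contract is useless until the price is known. We therefore judge blocks in an interval by what they reveal about everything outside it, including the answer. For an interval $J\subseteq[m]$, write $\bar J=[m+1]\setminus J$. For $S,T\subseteq J$, define the Le Cam deficiency
$$\operatorname{def}_J(S,T)=\min_\kappa\ \mathrm{TV}\big((\kappa(X_S),Z_{\bar J}),\ (X_T,Z_{\bar J})\big),$$
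where $\kappa$ ranges over randomized maps and TV compares the two joint laws. Small deficiency means that $S$ can stand in for $T$ whatever is retained elsewhere.

**Lemma 4 (Replacement).** *Let $S,C,T\subseteq J$.*

1. *If $T\subseteq S$, then $\operatorname{def}_J(S,T)=0$.*
2. $\operatorname{def}_J(S,T)\le\operatorname{def}_J(S,C)+\operatorname{def}_J(C,T)$.
3. *If intervals $J_1,\dots,J_a$ partition $J$, then $\operatorname{def}_J(S,T)\le\sum_i\operatorname{def}_{J_i}(S\cap J_i,T\cap J_i)$.*
4. *For $J=[m]$ and every loss in $[0,1]$, $R(S)\le R(T)+\operatorname{def}_{[m]}(S,T)$.*

### 3.2 A few candidates replace any list

The following score measures what $C$ reveals about the outside of $J$ once $S$ is known:
$$\Delta_J(C\mid S)=\mathbb E\left(1-\frac{p(Z_{S\cup C})\,p(Z_{S\cup\bar J})}{p(Z_S)\,p(Z_{S\cup C\cup\bar J})}\right)_+.\tag{1}$$
Each document gives an estimate from four views.

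A *scan* with precision $\delta$ starts from $S=\varnothing$ and passes once through a list of subsets of $J$. It adds a candidate $C$ to $S$ when the estimate of $\Delta_J(C\mid S)$ exceeds $2\delta$.

**Lemma 5 (Scan).** *Suppose the width is at most $w$, each candidate has at most $k$ blocks, and each estimate is within $\delta$ of its score. The output satisfies $|S|\le kw/\delta^2$, and $\operatorname{def}_J(S,C)\le3\delta$ for every candidate $C$.*

*With a $(\delta/8)$-accurate predictor, one estimate has this precision with probability at least $1-\beta'$ from $\lceil2\delta^{-2}\ln(2/\beta')\rceil$ fresh documents and four views of each.*

Every accepted candidate uses up part of the information that crosses the boundary of $J$. The output size therefore does not depend on the length of the list.

Scanning all $b$-block masks with $J=[m]$ and $\delta=\varepsilon/3$ gives a mask of size at most $9bw/\varepsilon^2$. A mask of size linear in $b$ thus always exists. The difficulty is finding it without listing every candidate.

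### 3.3 Shallow recursion avoids enumeration

Set
$$t=\lceil sD\rceil+1,\quad L=\lceil4t/s\rceil,\quad d=\lfloor\log_tb\rfloor+1,\quad n=\lceil m^{1/L}\rceil,\quad\delta=\frac{\varepsilon}{30\,b\ln b}.$$
If $m<2^L$, the audit keeps everything. Otherwise, for $0\le\ell\le L$, cut $[m]$ into consecutive *level-$\ell$ cells* of length $n^\ell$, with the last cell possibly shorter.

For $\ell\ge1$, a *level-$\ell$ run* is a nonempty union of consecutive level-$(\ell-1)$ cells inside one level-$\ell$ cell. A *split* of this run partitions it into at most $2t-1$ level-$\ell$ runs. The one-part split is allowed. An interval that is a run at several levels has the splits of each level.

The audit has three steps.

1. Set $S_0(J)=J$ for singleton runs and $S_0(J)=\varnothing$ for other runs.
2. For $h=1,\dots,L+d$ and each run $J$, form the candidate $\bigcup_iS_{h-1}(J_i)$ for every split $(J_i)$ of $J$. Scan these candidates and call the output $S_h(J)$.
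3. Return $S_{L+d}([m])$.

Each round multiplies the size by a polynomial in $\Gamma$, so the number of rounds determines the exponent. Call $T\subseteq J$ *0-simple* in $J$ if $T$ is empty or $J$ is a singleton. Call it *$h$-simple* if some split $(J_i)$ makes every $T\cap J_i$ an $(h-1)$-simple subset of $J_i$.

**Lemma 6 (Shallow decomposition).** *If $J$ is a level-$\ell$ run and $T\subseteq J$ has fewer than $t^j$ elements, then $T$ is $(\ell+j)$-simple in $J$.*

Each split either divides the number of relevant blocks by $t$ or descends one level. The two kinds of progress add. Balancing them gives $L+d=O(D)$.

## 4 Why No Black-Box Audit Can Keep Much Less

Consider binary answers and zero-one loss. Let $k^*(b,w,\varepsilon,s)$ be the least $k$ with the following property. For every length $m$ and all alphabets, some audit of cost at most $(mb/\varepsilon)^{4s}$ returns, with probability at least $1/2$, a mask with
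$$|S|\le k\qquad\text{and}\qquad R(S)\le\min_{|T|\le b}R(T)+\varepsilon.$$
The audit must do so for every law of width at most $w$ and every $\eta_0$-accurate predictor. Its computation is unrestricted.

### 4.1 The exponent is optimal

**Theorem 7 (Cost–size law).** *There is an absolute constant $b_0$ such that, for all integers $b\ge b_0$ and $1\le s\le b^{1/10}$, all $w\ge2$, and all $0<\varepsilon\le1/8$,*
$$\Gamma^{D/64}\ \le\ k^*(b,w,\varepsilon,s)\ \le\ \Gamma^{208D}.$$
*The lower bound holds even when the predictor is $2^{-\Gamma^{1/4}}$-accurate.*

For fixed $w$ and $\varepsilon$, a mask of size polynomial in $b$ therefore requires $s=b^{\Omega(1)}$.

### 4.2 Redundancy can hide short evidence

The hard documents share the answer down a tree. At each node, any $r$ of the $n$ children almost always reveal its value. One hidden group of only $t$ children also reveals it. A large test cannot detect this group, because the test succeeds anyway. A small test rarely contains it. The cheapest evidence has $t^d$ leaves, whereas the evidence an audit can find has $r^d$.

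**Proposition 8 (Hard laws).** *Let $1\le t<r\le n$ and $d,g,M\ge1$ be integers, with $n$ above an absolute constant. Let $0<\alpha\le1$ and $m=gn^d$, and suppose $20Mm\le(n/r)^t$. For every audit of cost at most $M$, there are a law with a binary answer and a $2^{-n}$-accurate predictor such that:*

1. *The width is at most $\ln4+200\cdot3^drn\alpha/g$.*
2. *Some mask of $gt^d$ blocks has zero-one risk $(1-\alpha)/2$.*
3. *With probability at least $3/4$, the output has $|S|>gr^d/2$ or $R(S)\ge(1-\alpha)/2+\alpha/5$.*

The document has room for $g$ trees, and at most one is active. This keeps the information across each cut small. The sharing rules are random tables, so generating completions exposes no algebraic structure.

### 4.3 Polynomial width is too large

For fixed $b$ and $\varepsilon$, Theorem 3 keeps $m^{o(1)}$ blocks whenever the width is $m^{o(1)}$. No positive power of $m$ can replace this assumption.

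**Corollary 9 (Power-law width).** *Fix $0<\theta,\gamma<1$ and an integer $s\ge1$. There is a constant $b$ such that the following holds for infinitely many $m$. For every audit of cost $m^s$, there are a law of width at most $m^\theta$ and a $2^{-m^{\Omega(1)}}$-accurate predictor for which $b$ blocks determine the binary answer. With probability at least $3/4$, the audit nevertheless keeps more than $m^{1-\gamma}/2$ blocks or has zero-one risk at least $1/5$.*

## 5 How the Guarantee Extends to Sources and Routers

### 5.1 Several sources can share one predictor

Anonymous (2027) evaluates a selector by its worst risk over $K$ sources with one shared predictor. For a fixed mask and unrestricted randomized predictors, this value is
$$V(S)=\inf_f\max_{e\in[K]}R_e(S,f),$$
where $R_e(S,f)$ is the expected loss of $f(X_S)$ on source $e$.

**Corollary 10 (Worst-source selection).** *Suppose each source has width at most $w$ and supplies labeled documents and an $(\eta_0/K)$-accurate masked predictor. The cost and size bounds of Theorem 3, with $w+\ln K$ and $\varepsilon/K$ in place of $w$ and $\varepsilon$, suffice to obtain*
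$$V(S)\le\min_{|T|\le b}V(T)+\varepsilon$$
*with probability at least $1-\beta$.*

The proof treats the source identity as part of the answer. One simulator must then work on all sources.

### 5.2 Routes can depend on content

Many routers select blocks using the query and a short summary of each block (Tang et al., 2024; Yuan et al., 2025). Let $W$ collect the query and these summaries, and suppose the downstream predictor also sees $W$. An *index router* is any map from $W$ to a mask. This class includes top-$b$ selection under any scoring rule computed from $W$.

**Corollary 11 (Index routers).** *Suppose that, for every value of $W$, the conditional law of $Z$ has width at most $w$, can be sampled, and has an $\eta_0$-accurate masked predictor. Running the audit on this conditional law gives a randomized index router with budget $\Gamma^{208D}$. For every loss in $[0,1]$, its risk exceeds that of any budget-$b$ index router by at most $\varepsilon+\beta$. Its route is independent of $Z$ given $W$.*

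The last statement means that the selected positions carry no extra message about the answer. Suppose that, given the query, the blocks follow a hidden Markov model, and that each summary depends on the query and one block. The bound $\ln(NN')$ from Section 2 then holds for every value of $W$.

## 6 Related Work

**Masking and rationales.** Anonymous (2027) separates documents from views and bounds the cost of auditing a finite list of selectors. We use that accounting and remove the enumeration, at the price of a larger mask. Vafa et al. (2021), Cohen-Wang et al. (2024), and Allchin (2026) use masked predictions to find supporting context. Blanc et al. (2021) give provably small explanations under the uniform distribution. Cai and Shi (2026) study what masked prediction identifies about a joint law.

**Prediction from limited context.** Sharan et al. (2018) show that bounded past–future information makes a short recent window accurate on average over positions. Their assumption motivates Definition 1. Their conclusion does not cover a particular answer that depends on distant blocks. Chen et al. (2025) report power-law growth of this information in natural language. Corollary 9 shows that such a growth bound alone cannot support a strong worst-case pruning guarantee.

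**Subset selection.** Greedy selection has guarantees under submodularity (Krause and Guestrin, 2005) and its approximate forms (Das and Kempe, 2011). Dynamic programming applies when the observed variables themselves form a chain (Krause and Guestrin, 2009). We know of no earlier polynomial-cost guarantee with length-independent size under an information bound alone.

**Proof ingredients.** Deficiency comes from Blackwell (1953) and Le Cam (1964). The algorithm borrows the outline of recursive greedy methods (Charikar et al., 1999; Chekuri and Pál, 2005) and of representative families (Fomin et al., 2016). The lower bound combines hidden sets, as in matroid oracle arguments (Jensen and Korte, 1982), with composed secret sharing (Shamir, 1979; Benaloh and Leichter, 1988).

## 7 Conclusion

Accurate masked prediction can tell sparse attention what to keep in polynomial time when past and future share little information. The retained set has length-independent size. In the worst case it must be quasi-polynomially larger than the benchmark, and Theorem 7 gives the exponent up to a constant factor.

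The upper bound needs accuracy on every mask and counts predictor calls, so it does not by itself establish faster inference. The lower bound concerns black-box access to whole blocks. It remains open whether a similar law holds against routers that read one block before choosing the next.

## A Complete Proofs

### A.1 Proofs for Section 3

#### A.1.1 Proof of Lemma 4

Part 1 uses the map that discards $S\setminus T$. Part 2 follows by composing two maps, since a randomized map cannot increase total variation.

For part 3, let $U_i$ agree with $S$ on $J_1,\dots,J_i$ and with $T$ on the other parts. Then $U_0=T$ and $U_a=S$. To simulate $X_{U_{i-1}}$ from $X_{U_i}$, apply the optimal map inside $J_i$ and copy all other coordinates. The copied coordinates and $Z_{\bar J}$ are functions of $Z_{\bar J_i}$. Hence
$$\operatorname{def}_J(U_i,U_{i-1})\le\operatorname{def}_{J_i}(S\cap J_i,T\cap J_i).$$
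Summing with part 2 proves the claim.

For part 4, $Z_{\bar J}=Y$. Feeding $\kappa(X_S)$ to a predictor for $T$ changes its expected loss by at most the total variation distance. □

#### A.1.2 Proof of Lemma 5

For $J=\{i,\dots,j\}$, the chain rule gives
$$I(X_J;Z_{\bar J})=I(X_J;Z_{<i})+I(X_J;Z_{>j}\mid Z_{<i})\le I(Z_{<i};Z_{\ge i})+I(Z_{\le j};Z_{>j})\le2w.\tag{2}$$

Consider the law on $Z_{S\cup C\cup\bar J}$ obtained by redrawing $X_{C\setminus S}$ conditionally on $X_S$ alone. Its mass function is $p(z_{S\cup C})p(z_{S\cup\bar J})/p(z_S)$. Thus (1) is its total variation distance from the true law. The redrawing is an admissible map $\kappa$. The relative entropy of the true law with respect to the redrawn law is a conditional mutual information. With Pinsker's inequality, these facts give
$$\operatorname{def}_J(S,C)\le\Delta_J(C\mid S),\qquad I(X_C;Z_{\bar J}\mid X_S)\ge2\Delta_J(C\mid S)^2.$$

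An accepted candidate has score above $\delta$, so it increases $I(X_S;Z_{\bar J})$ by more than $2\delta^2$. By (2), at most $w/\delta^2$ candidates are accepted. A rejected candidate has score at most $3\delta$ relative to the current set. The final set contains the current set and every accepted candidate. Parts 1 and 2 of Lemma 4 now give the deficiency bound.

To estimate the score, replace $p$ by $\widehat p$ inside (1), and use the value zero if any of the four predictions vanishes. The statistic lies in $[0,1]$. Multiplying or dividing $x\ge0$ by $\rho>0$ changes $(1-x)_+$ by at most $1-\min(\rho,1/\rho)\le|1-\rho|$. The replacement therefore changes the statistic by at most
$$\sum_A\left|1-\frac{\widehat p(Z_A)}{p(Z_A)}\right|,$$
summed over the four sets. This bound also holds when a prediction vanishes, since one term then equals one. Its expectation is at most $4\cdot\delta/8=\delta/2$. By Hoeffding's inequality, an average of $N$ independent copies deviates from its mean by more than $\delta/2$ with probability at most $2e^{-N\delta^2/2}$. □

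#### A.1.3 Proof of Lemma 6

The one-part split shows that an $h$-simple set is also $(h+1)$-simple. We use induction on $\ell+j$. If $j=0$, then $T$ is empty.

Otherwise list $T$ from left to right. Mark each level-$(\ell-1)$ cell that contains an element whose rank is a multiple of $t^{j-1}$. At most $t-1$ cells are marked. Split $J$ into the marked cells and the maximal runs of unmarked cells. There are at most $2t-1$ parts.

An unmarked part contains fewer than $t^{j-1}$ elements of $T$. A marked part is a level-$(\ell-1)$ run with fewer than $t^j$ elements of $T$, or a singleton when $\ell=1$. In each case its intersection with $T$ is $(\ell+j-1)$-simple. □

#### A.1.4 Proof of Theorem 3

*Parameters.* Since $b\ge16$ and $1\le s\le b$, we have $1/2\le D\le\ln b$. The inequality $\ln x\le\sqrt x$ gives $t\ge sD\ge\sqrt{s\ln b}$, so $d\le2D+1$. Also $t\le sD+2$, so $L\le4D+9$. The number of rounds $\bar h=L+d$ therefore satisfies
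$$\bar h\le6D+10\le\min(26D,\ 10\ln b).$$
If $m<2^L$, keeping everything meets all claims. Assume $m\ge2^L$.

*Cost.* There are at most $mL$ cells of positive level. A split inside a given cell is determined by at most $2t$ endpoints among at most $n+1$ positions. Since $m^{1/L}\ge2$, we have $n+1\le m^{1/L}+2\le m^{2/L}$, and so $(n+1)^{2t}\le m^s$. The number of estimates is at most
$$\tau=\bar hLm^{s+1}\le100(\ln b)^2m^{s+1}.$$
Note that $\eta_0=\delta/8$. Apply Lemma 5 with $\beta'=\beta/\tau$ and fresh documents for each estimate. This gives the stated cost, and all estimates are within $\delta$ with probability at least $1-\beta$. Work on this event.

*Size.* By Lemma 5, each round multiplies the largest set size by at most
$$\frac{2tw}{\delta^2}\le\frac{3600\,b^3(\ln b)^3\,w}{\varepsilon^2}\le\Gamma^8.$$
Hence $|S|\le\Gamma^{8\bar h}\le\Gamma^{208D}$.

*Risk.* We claim that every $h$-simple set $T$ in a run $J$ satisfies
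$$\operatorname{def}_J(S_h(J),T)\le3\delta h|T|.$$
This is immediate when $h=0$ or $T$ is empty. Otherwise take a split that witnesses simplicity, and let $C$ be its candidate. Induction and part 3 of Lemma 4 give $\operatorname{def}_J(C,T)\le3\delta(h-1)|T|$. Lemma 5 gives $\operatorname{def}_J(S_h(J),C)\le3\delta\le3\delta|T|$. The triangle inequality proves the claim.

Finally, $[m]$ is a level-$L$ run and $b<t^d$. By Lemma 6, every $T$ with $|T|\le b$ is $\bar h$-simple in $[m]$. Thus
$$\operatorname{def}_{[m]}(S,T)\le3\delta\bar hb\le\varepsilon,\tag{3}$$
and part 4 of Lemma 4 completes the proof. □

### A.2 Proofs for Section 4

#### A.2.1 Proof of Proposition 8

Since $(n/r)^t\le\binom nr\le2^n$, the hypothesis gives $Mm\le2^n$. Put $\Lambda=2^{100n}$ and $\zeta=\Lambda^{-1/3}$. Call a quantity *negligible* if it is $O(2^{-20n})$ with an absolute constant. We choose the law at random and fix it at the end.

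**Step 1: The law.** Take $g$ complete $n$-ary trees of depth $d$. Their leaves, from left to right, are the $m$ positions. There are fewer than $m$ internal nodes. A root holds one bit. A node at depth $j\ge1$ holds a string of $100n\cdot3^j$ bits.

For an internal node $a$, let $Q_a$ be the number of possible values of a child and $Q'_a$ the number of its own possible values. Then
$$\Lambda\le Q_a^{1/3},\qquad Q'_a\le Q_a^{1/3}.$$
Make the following choices independently across nodes.

- Choose a uniformly random set $T_a$ of $t$ children. A *row* is a vector $x=(x_1,\dots,x_n)$ of child values. Let $\pi_a(x)$ be the first $\log_2Q'_a$ bits of $\bigoplus_{i\in T_a}x_i$.
- For each value $z$ of $a$, build a *table* of $N_a=Q_a^{r-2/3}$ independent rows, each uniform on $\pi_a^{-1}(z)$.

Also choose a uniformly random injection from pairs (leaf, value) into an alphabet $\Lambda$ times as large as the set of pairs. The image of a pair is its *label*. The block alphabet consists of this alphabet and a blank symbol.

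These choices define the law. The answer $Y$ is a fair bit. With probability $1-\alpha$, every block is blank. Otherwise one uniformly chosen tree is active and its root receives $Y$. Each of its internal nodes picks a uniform row from the table of its value and passes the entries to its children. Its leaves display their labels, and all other blocks are blank.

Following the sets $T_a$ from each root reaches $gt^d$ leaves. These determine $Y$ whenever a tree is active, because each node's value is $\pi_a$ of its row. This proves part 2.

For part 1, cut after leaf $j$. Let $U$ record which of four cases holds: an earlier tree is active with $Y=0$, an earlier tree is active with $Y=1$, the tree of $j$ is active, or none of these. In the third case, $U$ also records $Y$ and the rows chosen at the $d$ ancestors of $j$.

Given $U$, the two sides of the cut are independent. In the third case, the subtrees hanging off the path are independent and each lies on one side. In the other cases, one side is constant. The mutual information is therefore at most
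$$H(U)\le\ln4+\frac\alpha g\Big(1+100nr\sum_{i=1}^d3^i\Big)\ln2\le\ln4+\frac{200\cdot3^drn\alpha}{g}.$$

**Step 2: Typical tables.** A *pattern* at $a$ assigns values $x_B$ to a set $B$ of children. It is *short* if $|B|<r$ and *long* otherwise. We omit the subscript $a$ when the node is clear.

The expected number of rows of table $z$ that match a pattern is
$$\begin{cases}NQ^{-|B|}&\text{if }T\not\subseteq B,\\ Q'NQ^{-|B|}&\text{if }T\subseteq B\text{ and }\pi(x_B)=z,\\ 0&\text{otherwise.}\end{cases}\tag{4}$$
For a short pattern, each nonzero value is at least $Q^{1/3}$. For a long pattern, the expected number of matches over all tables of the node is $Q'NQ^{-|B|}\le Q^{-1/3}\le1/\Lambda$.

Call the tables *regular* if every short pattern has a number of matches within a factor $1\pm\zeta$ of (4) in every table. By Chernoff's bound, one count fails with probability at most $2\exp(-Q^{1/9}/3)$. A node has at most $(2Q)^{n+1}$ counts, and $Q\ge2^{300n}$. Irregularity therefore has negligible probability.

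Call a row *ambiguous* if it agrees in at least $r$ entries with another row of the same node. A row at a given table position is ambiguous with probability at most $2^n/\Lambda$. The position used at a node is independent of that node's tables. Averaged over the tables, a document with a given active tree thus uses an ambiguous row with probability at most $n^d2^n/\Lambda$.

Call the tables *good* if they are regular and this probability is at most $\Lambda^{-1/2}$ for every tree. By Markov's inequality, they are good except with negligible probability.

**Step 3: A predictor and a sampler.** We define $\widehat p(z_A)$ together with an approximate sampler for completions.

Suppose all blocks of $z_A$ are blank. Its probability is $1-\alpha u/g$, where $u$ trees meet $A$, multiplied by $1/2$ if the answer is included. The predictor returns this value. The sampler chooses no tree, or a tree disjoint from $A$, with the exact conditional odds. It then generates the document as in Step 1, using the given answer if there is one.

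Any other string is impossible unless its nonblank blocks are exactly the positions of $A$ in one tree, each with a label of its own leaf. Strings that violate this condition are rejected. Otherwise declare these leaves *open*, with the values their labels encode. Process the tree upward. At node $a$, the open children form a pattern $(B,x_B)$, and there are three cases.

1. If the pattern is short and $T_a\not\subseteq B$, then $a$ stays closed.
2. If the pattern is short and $T_a\subseteq B$, then $a$ opens with value $\pi_a(x_B)$. Call this a *shortcut*.
3. If the pattern is long, *look up* all matching rows of $a$. If there is exactly one, $a$ opens with the value of that row's table. Otherwise stop and reject.

Also reject if the root opens with a value that contradicts a given answer. On rejection, set $\widehat p=0$ and let the sampler report impossibility.

If the string is accepted, the sampler gives the root its decoded value or the given answer. If neither exists, it uses a fair bit. It then moves downward. A node in case 3 uses the row it looked up. Every other node *draws* a uniform row that matches its pattern from the table of its value.

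Let $c_a$ be the nonzero value of (4) in cases 1 and 2, and let $c_a=1$ in case 3. Let $c_0=1$ if the root bit was forced and $c_0=2$ otherwise. Define
$$\widehat p(z_A)=\frac\alpha g\cdot\frac{c_0}{2}\prod_a\frac{c_a}{N_a},$$
with the product over the internal nodes of the tree.

We now check accuracy for good tables. A *history* consists of the root bit and all row choices. Given the active tree, all histories are equally likely. By induction from the leaves, every history consistent with $z_A$ gives each open node its decoded value. For an accepted string, the sampler's possible outputs are therefore exactly the consistent histories. By regularity, it produces each with probability $(1+O(m\zeta))/(c_0\prod_ac_a)$. It follows that
$$\widehat p(z_A)=(1+O(m\zeta))\,p(z_A),\tag{5}$$
and that the sampler is within $O(m\zeta)$ of a true completion in total variation.

A string of positive probability can be rejected only by a lookup with at least two matches. Every history consistent with it then uses an ambiguous row. The total error of $\widehat p$ on any set $A$ is consequently at most $O(m\zeta)+\Lambda^{-1/2}\le2^{-n}$.

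For accepted strings, the set of open nodes depends only on the mask and the sets $T_a$. Suppose a mask $S$ leaves a root closed and that tree is active. If $S$ misses the tree, then $X_S$ is independent of $Y$. Otherwise both answers receive the same value of $\widehat p$. By (5) and the ambiguity bound, every predictor then errs with conditional probability at least $1/2$ minus a negligible amount. Hence
$$S\text{ opens at most }g/2\text{ roots}\quad\Longrightarrow\quad R(S)\ge\frac{1-\alpha}{2}+\frac\alpha5.\tag{6}$$

**Step 4: The audit finds no shortcut.** Regard a document as a completion of the empty string. We make three changes to the experiment.

*First, answer completions with the sampler.* By Step 3, the two runs can be coupled to agree, except with negligible probability, until a lookup returns two or more rows. In the new run the tables are accessed only through lookups and draws, at most $M$ times at each node.

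*Second, generate rows on demand.* Call a row *revealed* once a draw has returned it. An ideal lookup returns only revealed matches. An ideal draw picks a uniform unrevealed table position and fills it with a fresh row conditioned on the pattern. After any sequence of ideal steps, the unrevealed rows are still independent with their original laws. It therefore suffices to compare one real step with one ideal step from such a state and to sum the errors.

The two lookups differ with probability at most $1/\Lambda$. For a draw, let $\nu\le M$ be the number of revealed matches and $\Xi$ the number of unrevealed matches. The variable $\Xi$ is binomial with mean $\xi\ge\Lambda/2$. Relative to the law of the unrevealed rows, the ideal draw gives weight $1/\xi$ to each unrevealed matching position. The real draw gives weight $1/(\Xi+\nu)$ to each matching position. The joint laws of the tables and the chosen position are thus at total variation distance
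$$\mathbb E\left[\Xi\left(\frac1\xi-\frac1{\Xi+\nu}\right)_+\right]\le\frac{\mathbb E|\Xi+\nu-\xi|}{\xi}\le\frac{\sqrt\xi+M}{\xi},$$
where the integrand is zero when $\Xi=0$. The sum over at most $Mm$ steps is negligible.

*Third, reject any nonblank symbol that has not yet been displayed.* The run now depends on the labeling only through displayed labels. Each undisplayed symbol in a request is a valid label with probability at most $2/\Lambda$. At most $Mm$ symbols are submitted, so this change has negligible effect.

In the resulting run, each entry of a drawn row outside its pattern is, given the past, uniform on at least $Q^{2/3}$ values. Except with negligible probability, every such entry differs from all earlier entries for that child. Two revealed rows of a node then agree in fewer than $r$ entries, so no lookup returns two rows.

Until a repeated entry or a shortcut occurs, this run coincides with the following symbolic experiment. Each new entry is a fresh name, and each new leaf name is displayed as a uniform unused symbol. Root bits are ordinary bits. Lookups compare names, and every node with a short pattern stays closed. The factors $c_a/N_a$ are $Q_a^{-|B|}$ or $1/N_a$. This experiment does not involve the sets $T_a$, so its requests and its output are independent of them.

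Consider its at most $M$ requested masks and its output mask. For each of them, open a node exactly when at least $r$ of its children are open. A fixed set of fewer than $r$ children contains $T_a$ with probability at most $(r/n)^t$. The probability that this happens for any of these masks at any node is at most
$$(M+1)\,m\,(r/n)^t\le1/10.$$
Otherwise induction from the leaves shows that none of the masks has a shortcut.

Returning to the original experiment, with probability at least $9/10$ minus a negligible amount, the tables are good and the output mask has no shortcut. Such a mask needs at least $r^d$ leaves for each root it opens. If $|S|\le gr^d/2$, then (6) applies. By averaging, some fixed choice of hidden sets, good tables, and labels gives part 3 with probability at least $3/4$. □

#### A.2.2 Proof of Theorem 7

For the upper bound, use Theorem 3 with $\beta=1/2$. Since $s\ln m\le m^s$, its cost is at most $(mb/\varepsilon)^{4s}$ for large $b$.

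For the lower bound, apply Proposition 8 with
$$\alpha=8\varepsilon,\quad g=\lfloor\sqrt b\rfloor,\quad r=\lfloor\Gamma^{1/7}\rfloor,\quad n=r^2,\quad d=\lfloor D/4\rfloor,\quad t=100sd,$$
and $M=\lfloor(mb/\varepsilon)^{4s}\rfloor$. Every estimate below holds for $b$ above an absolute constant, uniformly in $s$, $w$, and $\varepsilon$.

*Hypotheses.* Since $s\le b^{1/10}$, we have $8\le D\le\ln b/\ln\ln b$. Thus $d\ge D/8$ and $t\le100b^{1/10}\ln b<r$. Also $\Gamma\le r^8$, so
$$mb/\varepsilon\le r^{2d}\,\Gamma^2\le r^{18d}.$$
Therefore $20Mm\le r^{91sd}\le r^t=(n/r)^t$.

*Benchmark.* We have $\ln t\le\ln(100s\ln b)\le2\ln(s\ln b)$. Hence $d\ln t\le\frac12\ln b$ and $gt^d\le b$.

*Width.* We have $rn=r^3\le b^{3/7}w/\varepsilon$ and $3^d=b^{o(1)}$. The width is at most
$$\ln4+\frac{1600\cdot3^d\,b^{3/7}}{g}\,w\le0.7w+0.3w=w.$$

*Accuracy.* Since $n\ge\Gamma^{1/4}$, the predictor is $2^{-\Gamma^{1/4}}$-accurate, and $2^{-\Gamma^{1/4}}\le\eta_0$.

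Finally, $\alpha/5>\varepsilon$ and $gr^d/2\ge r^d\ge\Gamma^{D/64}$. With probability at least $3/4$, the audit either misses the risk target or keeps more than $\Gamma^{D/64}$ blocks. □

#### A.2.3 Proof of Corollary 9

Take $g=\alpha=1$, $d=\lceil3/\theta\rceil$, $t=\lceil(s+2)d/\gamma\rceil$, and $b=t^d$. Let $n\to\infty$, with $r=\lceil n^{1-\gamma}\rceil$, $m=n^d$, and $M=m^s$. For large $n$ we have $t<r\le n$ and
$$(n/r)^t\ge2^{-t}m^{s+2}\ge20Mm.$$
The width in Proposition 8 is at most $\ln4+200\cdot3^dn^2\le n^3\le m^\theta$. The benchmark has zero risk, and $r^d\ge m^{1-\gamma}$. The accuracy is $2^{-m^{1/d}}$. □

### A.3 Proofs for Section 5

#### A.3.1 Proof of Corollary 10

Draw a source $e$ uniformly, draw $Z$ from it, and use $(Y,e)$ as the answer. Every cut satisfies
$$I(Z_{\le j};Z_{>j},e)\le H(e)+I(Z_{\le j};Z_{>j}\mid e)\le\ln K+w.$$
Use the prediction $\widehat p_e/K$ when the answer is included, and the average of the $\widehat p_e$ otherwise. This predictor is $(\eta_0/K)$-accurate. One of its views takes at most one call to each source predictor.

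Run Theorem 3 with tolerance $\varepsilon/K$. By (3), each $T$ with $|T|\le b$ has a single map $\kappa$ whose total variation error, averaged over $e$, is at most $\varepsilon/K$. The error on each source is at most $\varepsilon$. For any shared predictor $f$ on $T$, the shared predictor $f\circ\kappa$ therefore satisfies $R_e(S,f\circ\kappa)\le R_e(T,f)+\varepsilon$ for every $e$. □

#### A.3.2 Proof of Corollary 11

Given $W$, any index router selects a fixed mask. Apply Theorem 3 to the conditional law, and replace the output by the empty mask if it exceeds the size bound. On the success event, the conditional excess risk is at most $\varepsilon$. The failure event contributes at most $\beta$. Averaging over $W$ proves the risk bound. The audit uses only $W$ and independent conditional samples, so its output is independent of $Z$ given $W$.

For the hidden Markov example, condition on the query and on the hidden state at position $j$. Then $X_{\le j}$ and $X_{>j}$ are independent. Fixing blockwise summaries imposes a separate event on each side, which preserves this independence. The two sides therefore share at most $\ln N$ nats given any value of $W$. Including the answer adds at most $\ln N'$. □
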